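\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[T1]{fontenc}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator{\PP}{\mathsf{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator*{\minimize}{minimize}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[The Price of Error Constraints]{On the Price of Error Constraints in Linear Inverse Problems}
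\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A noisy Linear Inverse Problem (LIP) can be solved with an error constraint, which only needs the noise level, or with a penalty, whose weight has to be tuned. We determine how much accuracy is lost by not tuning. For every $n\times K$ matrix and every signal, the reconstruction risk of basis pursuit denoising exceeds that of the best tuned Lasso by at most a logarithmic factor, apart from a term of order $\sqrt n$ due to the fluctuation of the noise energy. Over a wide range of dimensions the best such factor is asymptotically $\log(K^2/n)$, and no other deterministic tolerance improves it. The main tool is a sharp bound on the degrees of freedom of a polyhedral regularizer in terms of the variance of its fit.
\end{abstract}

\maketitle

\section{Introduction}
In a linear inverse problem one observes $x=\phi(f')+\xi$, where $\phi$ is a known linear map, $f'$ is a signal with some low dimensional structure, and $\xi$ is noise. The structure is promoted by a convex cost $c$, such as the $\ell_1$-norm or the gauge of another atomic set \cite{CRPW12}. There are two usual ways to use this cost. The \emph{error constrained} problem is
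\begin{equation}\label{eq:con}
\begin{cases}
\begin{aligned}
&\minimize_f && c(f)\\
&\text{subject to} && \nm{x-\phi(f)}\leq\eps,
\end{aligned}
\end{cases}
\end{equation}
and the \emph{regularized} problem is
\begin{equation}\label{eq:reg}
\minimize_f\quad c(f)+\gamma\nm{x-\phi(f)}^2 .
\end{equation}
For the $\ell_1$-norm we call them basis pursuit denoising and the Lasso.

Sheriff and Chatterjee \cite{SC19} motivate their study of \eqref{eq:con}, and of the associated dictionary learning problem, by a practical difference between the two: the noise level suggests a value of $\eps$, whereas $\gamma$ has to be found by tuning. They also show that all solutions of \eqref{eq:con} give the same reconstruction $\phi(f)$. This leads to the question of the present article. \emph{How much worse can that reconstruction be than the one given by \eqref{eq:reg} with the best $\gamma$ for the signal at hand?} A learned dictionary comes with no guarantee of incoherence, so we want an answer that holds for every $\phi$.

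Setting $\eps$ to the noise level is Morozov's discrepancy principle \cite{Mor66}. Its standard guarantees for convex costs are error bounds in terms of $\eps$, under restricted isometry \cite{CRT06} or source conditions \cite{AR10}. Comparisons with an oracle choice of the parameter, signal by signal, are available for linear spectral methods \cite{BHR18}, \cite{Jah22}. For the $\ell_1$-norm and $\phi=I$, Berk, Plan and Yilmaz \cite{BPY21} show that a deterministic $\eps$ can lose a power of the dimension on very sparse signals, so that any comparison must allow an additive term. We know of no earlier comparison of \eqref{eq:con} with the best instance of \eqref{eq:reg} that covers all measurement maps.

Our answer is as follows. Take white Gaussian noise of unit variance in $\R^n$ and a dictionary of $K$ vectors, and suppose that the best tuned Lasso has risk $R$, where $1\ll R\ll\min\{n,K\}$. Then basis pursuit denoising at the noise level has risk at most
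\[
(2+o(1))\min\bigl\{R\log(K/R),\ \sqrt{nR}\bigr\}+O(\sqrt n).
\]
Each expression in the minimum is attained, with the constant $2$, whenever it is of smaller order than the other.

The proof rests on an inequality for the degrees of freedom of \eqref{eq:reg}. For the Lasso with columns in general position, this quantity is the expected number of selected variables \cite{TT12}. Earlier bounds on that number in terms of the error involve the largest eigenvalue of the Gram matrix \cite{BRT09} or assume a Gaussian design \cite{Bel25}. Ours involves only the number of atoms, and has the best possible leading constant.

Section \ref{sec:results} sets up the problem and states the results. Section \ref{sec:proofs} contains the proofs, first of the upper bounds and then of the matching lower bounds.

\section{Problem statement and main results}\label{sec:results}
Equip $\R^n$ with the Euclidean norm $\nm{\cdot}$, and write $\Pi_A$ for the projection onto a closed convex set $A$. Let $\phi:\R^K\to\R^n$ be a non-zero linear map. Let $c$ be the gauge of a compact convex set $V_c\subset\R^K$ with $0$ in its interior, and put $S'\coloneqq\phi(V_c)$. If $S'$ is a polytope we denote its number of vertices by $m$, and otherwise we put $m\coloneqq+\infty$. For the $\ell_1$-norm, $m\leq2K$. We observe
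\[
x=\mu+\xi,\qquad \xi\sim\mathcal N(0,I_n).
\]
Typically $\mu=\phi(f')$, but every $\mu\in\R^n$ is allowed. Other noise variances reduce to this one by scaling.

We use the general form of \eqref{eq:con} introduced in \cite{SC19}, which has a second parameter $\delta\geq0$:
\begin{equation}\label{eq:lip}
\begin{cases}
\begin{aligned}
&\minimize_{(\mathsf c,f)} && \mathsf c\\
&\text{subject to} && c(f)\leq\mathsf c,\quad \nm{x-\phi(f)}\leq\eps+\delta\mathsf c .
\end{aligned}
\end{cases}
\end{equation}
Let $C$ be its optimal value. We call $\hat y\coloneqq\phi(f)$, for an optimal $f$, the \emph{reconstruction}, and $\hat\eps\coloneqq\eps+\delta C$ the \emph{effective tolerance}. The problem can be infeasible only if $\delta=0$. In that case we put $\hat y\coloneqq\Pi_{\image(\phi)}x$ and $\hat\eps\coloneqq\eps$. The tolerance may be random, as in the ideal choice $\eps=\nm{\xi}$. Finally, $y_\gamma$ denotes the common value of $\phi(f)$ over the solutions of \eqref{eq:reg}.

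\begin{definition}
The risk of the LIP \eqref{eq:lip} and the oracle risk are
\[
\risk_{\eps,\delta}(\mu)\coloneqq\EE\nm{\hat y-\mu}^2,\qquad
\risk^*(\mu)\coloneqq\inf_{\gamma>0}\EE\nm{y_\gamma-\mu}^2 .
\]
\end{definition}

\subsection{Main results and discussion}
The first result is not asymptotic and makes no assumption on $\phi$ or $\mu$.

\begin{theorem}\label{thm:oracle}
Let $R\geq\max\{\risk^*(\mu),1\}$ and $L\coloneqq\max\{1,\log(em/R)\}$. Put
\[
\Lambda\coloneqq\min\bigl\{2L,\ L+28L^{2/3},\ \sqrt{n/R}\bigr\},\qquad
\Delta\coloneqq\EE\bigl|\hat\eps^2-\nm{\xi}^2\bigr| .
\]
Then
\[
\sqrt{\risk_{\eps,\delta}(\mu)}\leq\sqrt{2\Lambda R+\Delta}+3\sqrt R .
\]
\end{theorem}

When $\delta=0$, we have $\Delta=0$ for $\eps=\nm{\xi}$ and $\Delta\leq\sqrt{2n}$ for $\eps=\sqrt n$.

The logarithm comes from the next theorem. For fixed $\gamma$, the map $x\mapsto y_\gamma$ is the proximal map of a convex function. It is therefore $1$-Lipschitz, and its Jacobian is almost everywhere symmetric with eigenvalues in $[0,1]$. Its \emph{degrees of freedom} and its \emph{variance} are
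\begin{equation}\label{eq:kv}
k\coloneqq\EE\dv y_\gamma=\EE\ip{\xi}{y_\gamma-\EE y_\gamma},\qquad
v\coloneqq\EE\nm{y_\gamma-\EE y_\gamma}^2,
\end{equation}
where the second expression for $k$ is Stein's formula.

\begin{theorem}\label{thm:df}
Let $m<+\infty$. For every $\mu$ and $\gamma$ we have $0<k\leq m$, and with $L\coloneqq\log(em/k)$,
\[
v\ \geq\ \frac kL\,\max\Bigl\{\frac12,\ 1-14L^{-1/3}\Bigr\}.
\]
\end{theorem}

\begin{remark}
The Gaussian Poincar\'e inequality gives $v\leq k$, and Theorem \ref{thm:df} reverses it. The leading constant cannot be improved. Indeed, take the $\ell_1$-norm, $\phi=I$ and $\mu=0$. Then $y_\gamma$ is soft thresholding at $\tau=1/(2\gamma)$, and as $\tau\to\infty$ we have $v\sim2k/\tau^2$ and $L\sim\tau^2/2$.
\end{remark}

\begin{remark}
The link between the two theorems is the identity
\[
\EE\nm{x-y_\gamma}^2=n+\EE\nm{y_\gamma-\mu}^2-2k .
\]
If $k$ is much larger than the risk, the squared residual of the best fit lies about $2k$ below the noise energy. The LIP uses this slack to lower the cost, and in the worst case all of it becomes squared bias.
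\end{remark}

\subsection{Basis pursuit denoising}
Now let $c=\nm{\cdot}_1$, and let $\phi$ be given by a matrix $D\in\R^{n\times K}$. The largest risk compatible with an oracle risk $R$ is
\[
\Psi(n,K,R)\coloneqq\sup\bigl\{\risk_{\nm{\xi},0}(\mu):\ D\in\R^{n\times K},\ \mu\in\R^n,\ \risk^*(\mu)\leq R\bigr\}.
\]

\begin{theorem}\label{thm:sharp}
Suppose that $R\to\infty$ and $R=o(\min\{n,K\})$. Put $\ell\coloneqq\log(K/R)$, and let $k_*>0$ solve $k_*^2/n+k_*/\ell=R$. Then
\[
(2-o(1))\,k_*\ \leq\ \Psi(n,K,R)\ \leq\ (2+o(1))\min\{R\ell,\sqrt{nR}\}.
\]
In particular:
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item $\Psi\sim2R\log(K/R)$ if $R\ell^2/n\to0$;
\item $\Psi\sim2\sqrt{nR}$ if $R\ell^2/n\to\infty$;
\item in all cases the ratio of the two bounds is at most $\frac{1+\sqrt5}2+o(1)$.
\end{enumerate}
The lower bound is achieved by a matrix with unit columns and a signal with one non-zero entry. If $R\ell/\sqrt n\to\infty$, the same statements hold with $\eps=\sqrt n$ in place of $\eps=\nm{\xi}$.
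\end{theorem}

One might hope to avoid the loss by lowering $\eps$, or by taking $\delta>0$, in a way adapted to the dictionary. The last theorem shows that this does not even improve the constant.

\begin{theorem}\label{thm:price}
Let $n\to\infty$ with $n\leq K\leq\exp(n^{1/7})$. Then
\[
\sup_{D\in\R^{n\times K}}\ \inf_{\eps,\delta\geq0}\ \sup_{\mu}\
\frac{\risk_{\eps,\delta}(\mu)}{\risk^*(\mu)+\sqrt n}
=(1+o(1))\log\frac{K^2}{n},
\]
where the infimum is over deterministic $\eps$ and $\delta$. The upper bound is achieved for all $D$ at once by $\eps=\sqrt n$, $\delta=0$.
\end{theorem}

\begin{remark}
These results concern the reconstruction, which is the output in denoising with a dictionary. They do not concern the coefficients $f'$, which need not be identifiable for a general $\phi$. The matrices used for the lower bounds are highly coherent, and the loss for a particular matrix may be smaller.
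\end{remark}

\section{Theory and proofs}\label{sec:proofs}

\subsection{Nested projections and the oracle inequality}
Both $\hat y$ and $y_\gamma$ are projections of $x$ onto dilates of $S'$. For $y_\gamma$, take the dilate by the cost of a solution of \eqref{eq:reg}. For $\hat y$, suppose first that \eqref{eq:lip} is feasible and $\nm{x}>\eps$. Then $C$ is the least $r$ with $\dist(x,rS')\leq\eps+\delta r$, and equality holds at $r=C$ by continuity. Hence $\hat y=\Pi_{CS'}x$ and $\nm{x-\hat y}=\hat\eps$, as in the intersection lemma of \cite{SC19}. If $\nm{x}\leq\eps$, then $C=0$ and $\hat y=0$. If \eqref{eq:lip} is infeasible, then $\hat y=\Pi_{rS'}x$ for large $r$. In all cases
\begin{equation}\label{eq:clamp}
\nm{x-\hat y}\ \text{ is the point of }\ \bigl[\dist(x,\image(\phi)),\,\nm{x}\bigr]\ \text{ nearest to }\hat\eps .
\end{equation}

\begin{lemma}\label{lem:nested}
Let $0\leq r\leq r'$, $y=\Pi_{rS'}x$ and $y'=\Pi_{r'S'}x$. Then
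\[
\nm{y-y'}^2\leq\nm{x-y}^2-\nm{x-y'}^2\qquad\text{and}\qquad\nm{y}\leq\nm{y'} .
\]
\end{lemma}
\begin{proof}
Since $y\in r'S'$, we have $\ip{x-y'}{y-y'}\leq0$, which is the first inequality. For the second, assume $r>0$ and put $\rho=r/r'$. As $\rho y'\in rS'$ and $y/\rho\in r'S'$,
\[
\ip{x-y}{\rho y'-y}\leq0,\qquad\ip{x-y'}{y-\rho y'}\leq0 .
\]
Adding gives $\ip{y'-y}{\rho y'-y}\leq0$. By the Cauchy--Schwarz inequality, $(\nm{y'}-\nm{y})(\rho\nm{y'}-\nm{y})\leq0$, which excludes $\nm{y}>\nm{y'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}, assuming Theorem \ref{thm:df}]
By continuity in $R$, we may assume that $z\coloneqq y_\gamma-\mu$ satisfies $\EE\nm{z}^2\leq R$ for some $\gamma$. Then $v\leq R$, and \eqref{eq:kv} gives $k\leq\sqrt{nR}$. If $m<+\infty$ and $k>R$, then $\log(em/k)\leq L$, and Theorem \ref{thm:df} gives $k\leq R\min\{2L,L+28L^{2/3}\}$. This bound is trivial in the remaining cases. Thus $k\leq\Lambda R$.

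The number $\nm{x-y_\gamma}$ lies in the interval in \eqref{eq:clamp}, so Lemma \ref{lem:nested} yields
\[
\nm{\hat y-y_\gamma}^2\leq\bigl|\hat\eps^2-\nm{\xi-z}^2\bigr|
\leq\bigl|\hat\eps^2-\nm{\xi}^2\bigr|+\nm{z}^2+2|\ip{\xi}{z}| .
\]
For a Lipschitz field $z$, the second order Stein formula \cite[Theorem 2.1]{BZ21} states that
\[
\EE\bigl(\ip{\xi}{z}-\dv z\bigr)^2=\EE\nm{z}^2+\EE\tr\bigl((\nabla z)^2\bigr).
\]
The right side is at most $R+k$, and $\dv z\geq0$. Hence $\EE|\ip{\xi}{z}|\leq k+\sqrt{R+k}$. Using $R\geq1$, we get
\[
\EE\nm{\hat y-y_\gamma}^2\leq\Delta+R+2k+2\sqrt{R+k}\leq\bigl(\sqrt{2\Lambda R+\Delta}+2\sqrt R\bigr)^2 .
\]
The triangle inequality in $L^2$ finishes the proof.
\end{proof}

\subsection{Degrees of freedom and variance}
We split $v$ into the variance between active sets and the variance within them, and show that each part is at least about $k/(2L)$. The first part only requires counting supports, as in the bound on the variance of the model size in \cite{BZ21}. The second part is more delicate, because correlated atoms can cancel each other.

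Let $d_1,\dots,d_m$ be the vertices of $S'$. For $J\subset\{1,\dots,m\}$, let $D_J$ be the matrix with columns $(d_j)_{j\in J}$, and let $P_J$ be the orthogonal projection onto its image. Write $y=y_\gamma$ and $\tau=1/(2\gamma)$.

\begin{lemma}\label{lem:cells}
There are a set $J=J(x)$ and a vector $w=w(x)\in\,]0,+\infty[^J$, defined almost everywhere, such that:
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item $D_J$ is injective, $y=D_Jw$, and $y-P_J\xi$ depends only on $J$;
\item $k=\EE|J|>0$;
\item given $J$, the density of $w$ on the orthant is proportional to $\exp(-\ip{b}{w}-\frac12\nm{D_Jw}^2)$ for some vector $b$ depending on $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the polyhedral description of the fit, as in \cite{TT12}. By Moreau's decomposition, $y=x-\Pi_Qx$, where $Q=\{\lambda:\ip{d_j}{\lambda}\leq\tau\text{ for all }j\}$. Since $Q$ has non-empty interior, the normal cone of a face $F$ is pointed. It has dimension $n-\dim F$ and is generated by the $d_j$ that are active on $F$. Triangulate it into simplicial cones with these generators. If $J$ indexes one such cone, then
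\[
F=Q\cap\{\lambda:\ip{d_j}{\lambda}=\tau\text{ for }j\in J\},
\]
so $J$ determines $F$. The cells
\[
\{\lambda+D_Jw:\ \lambda\in\operatorname{relint}F,\ w\in\,]0,+\infty[^J\}
\]
are open and disjoint, and they cover $\R^n$ up to a null set.

On such a cell, $y=D_Jw$ and $P_J\lambda$ is constant. This gives (i). It also gives (ii), since $Q\neq\R^n$. The change of variables $(\lambda,w)\mapsto x$ has constant Jacobian, and
\[
\tfrac12\nm{x-\mu}^2=\tfrac12\nm{\lambda-\mu}^2+\sum_{j\in J}(\tau-\ip{d_j}{\mu})w_j+\tfrac12\nm{D_Jw}^2,
\]
which gives (iii).
\end{proof}

\begin{lemma}\label{lem:coupling}
Let $T\subset\{1,\dots,m\}$ be a random set, possibly dependent on $\xi$, and let $t=\EE|T|$. On an extension of the probability space there is a standard Gaussian vector $\tilde\xi$, independent of $T$, such that
\[
\EE\nm{\EE[\xi\mid T]}^2\leq\EE\nm{\xi-\tilde\xi}^2\leq2t\log(em/t).
\]
\end{lemma}
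\begin{proof}
Talagrand's inequality \cite{Tal96} says that a law with relative entropy $h$ with respect to $\mathcal N(0,I_n)$ can be coupled to $\mathcal N(0,I_n)$ with mean squared distance at most $2h$. For the law of $\xi$ given $T=T_0$ we have $h\leq-\log\PP(T=T_0)$. Couple conditionally on $T$. The resulting mean squared distance is at most twice the entropy of $T$. By subadditivity and concavity, this entropy is at most $t\log(em/t)$. The first inequality is Jensen's, since $\EE[\tilde\xi\mid T]=0$.
\end{proof}

The next lemma is the main step. Independent exponential coefficients would give $Dw$ the variance $\sum_j(\EE w_j)^2\nm{d_j}^2$. The lemma recovers this value as an approximate lower bound, once the span of a few atoms has been projected out.

\begin{lemma}\label{lem:orthant}
Let $D$ have linearly independent columns $d_1,\dots,d_q$. Let $w$ have density proportional to $e^{-U}$ on $]0,+\infty[^q$, where $U(w)=\ip{b}{w}+\frac12\nm{Dw}^2$. Put $\bar w=\EE w$ and $v_0=\EE\nm{D(w-\bar w)}^2$. Then $\EE w_j^2\leq2\bar w_j^2$ for every $j$. Moreover, for every $\eta>0$ there is a random set $T\subset\{1,\dots,q\}$, independent of $w$, such that
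\[
\EE\sum_j\bar w_j^2\nm{(I-P_T)d_j}^2=\eta\EE|T|\leq(1+8\eta)v_0 .
\]
\end{lemma}
\begin{proof}
By Pr\'ekopa's theorem, $w_j$ has a log-concave density on $]0,+\infty[$. The second moment of such a density is at most twice its squared mean \cite{KPB61}. This is the first assertion.

\smallskip\noindent\textsf{Step 1: Integration by parts.}
Let $X$ be a smooth vector field, with derivatives of polynomial growth, such that $X_j=0$ whenever $w_j=0$. Put $\mathcal LX=\ip{\nabla U}{X}-\dv X$. There are no boundary terms, so for smooth $\psi$ with the same growth,
\begin{equation}\label{eq:ibp}
\EE[\psi\,\mathcal LX]=\EE\ip{\nabla\psi}{X}.
\end{equation}
The field $Y=(\nabla X)X$ satisfies the same boundary condition, so $\EE\mathcal LY=0$. Direct differentiation gives $\ip{\nabla\mathcal LX}{X}=\nm{DX}^2+\tr((\nabla X)^2)+\mathcal LY$. Therefore
\begin{equation}\label{eq:bochner}
\EE(\mathcal LX)^2=\EE\bigl[\nm{DX}^2+\tr((\nabla X)^2)\bigr].
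\end{equation}
This is the analogue on the orthant of \cite[(2.15)]{BZ21}.

\smallskip\noindent\textsf{Step 2: Two test fields.}
Put
\[
W=\diag(w),\quad H=WD^\top DW,\quad N=(I+H)^{-1},\quad M=I-N=HN .
\]
The matrices $M$ and $N$ are symmetric, commute, and have eigenvalues in $[0,1]$. Let $E_i$ be the projection onto the $i$-th coordinate. From $w_i\partial_iH=E_iH+HE_i$ we obtain $w_i\partial_iN=-NE_iM-ME_iN$, and hence
\[
w_i\partial_i(WN)=WNE_i(N-M).
\]
We take $X=WN\alpha$, where either $\alpha$ is a constant vector, or $\alpha=WD^\top e$ for a constant vector $e$. In the second case $w_i\partial_i\alpha=E_i\alpha$. Thus $(\nabla X)W=WN\diag(\rho)$, with $\rho=(N-M)\alpha$ in the first case and $\rho=2N\alpha$ in the second. In particular $\nabla X$ is similar to $N\diag(\rho)$, so
\begin{equation}\label{eq:fields}
\tr((\nabla X)^2)\leq\nm{\rho}^2,\qquad\nm{DX}^2=\ip{\alpha}{MN\alpha}.
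\end{equation}

Let $\alpha$ be constant. Since $MN+(N-M)^2=I-3MN\preceq I$, \eqref{eq:bochner} and \eqref{eq:fields} give $\EE(\mathcal LX)^2\leq\nm{\alpha}^2$. Apply \eqref{eq:ibp} to $\psi=\ip{a}{w-\bar w}$, use the Cauchy--Schwarz inequality, and maximize over unit vectors $\alpha$. This gives $\nm{\EE[WN]^\top a}^2\leq\EE\psi^2$. Summing over the rows $a$ of $D$, we get
\begin{equation}\label{eq:cr1}
\nm{D\EE[WN]}_F^2\leq v_0 ,
\end{equation}
where $\nm{\cdot}_F$ is the Frobenius norm.

Now let $\alpha=WD^\top e$, and sum over $e$ in an orthonormal basis of $\R^n$. We have
\[
\sum_e\ip{e}{DX}=\sum_e\ip{\alpha}{N\alpha}=\tr M .
\]
Since $MN+4N^2\preceq4N$, \eqref{eq:bochner} and \eqref{eq:fields} give $\sum_e\EE(\mathcal LX)^2\leq4\EE\tr M$. Applying \eqref{eq:ibp} to $\psi=\ip{e}{D(w-\bar w)}$, we obtain $(\EE\tr M)^2\leq4v_0\EE\tr M$, that is,
\begin{equation}\label{eq:cr2}
\EE\tr M\leq4v_0 .
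\end{equation}

\smallskip\noindent\textsf{Step 3: A ridge regression bound.}
Put $\bar W=\diag(\bar w)$, $A=D\bar W$ and $Z=\bar W^{-1}\EE[WM]$. Then \eqref{eq:cr1} reads $\nm{A(I-Z)}_F^2\leq v_0$. By the first assertion and \eqref{eq:cr2},
\[
\nm{Z}_F^2\leq\sum_{i,j}\frac{\EE w_i^2}{\bar w_i^2}\,\EE M_{ij}^2\leq2\EE\tr(M^2)\leq8v_0 .
\]
If $\sigma_1,\dots,\sigma_q$ are the eigenvalues of $A^\top A$, it follows that
\begin{equation}\label{eq:ridge}
\sum_i\frac{\eta\sigma_i}{\eta+\sigma_i}
=\min_{Z'}\bigl\{\nm{A(I-Z')}_F^2+\eta\nm{Z'}_F^2\bigr\}\leq(1+8\eta)v_0 .
\end{equation}

\smallskip\noindent\textsf{Step 4: The choice of $T$.}
We use volume sampling \cite{DRVW06} in its determinantal form \cite{DKM20}. Choose $T$ with probability proportional to $\omega_T=\eta^{-|T|}\det(A_T^\top A_T)$, where $A_T$ consists of the columns of $A$ indexed by $T$. Differentiating the identity $\sum_T\omega_T=\prod_i(1+\sigma_i/\eta)$ in $\eta$ shows that $\eta\EE|T|$ equals the left side of \eqref{eq:ridge}. For $j\notin T$ we have
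\[
\omega_T\,\bar w_j^2\nm{(I-P_T)d_j}^2=\eta\,\omega_{T\cup\{j\}} .
\]
Summing over $T$ and $j\notin T$ gives the equality in the statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:df}]
Lemma \ref{lem:cells} gives $0<k\leq m$, so $L\geq1$. Put $\bar y=\EE y$ and $y_J=\EE[y\mid J]$. Then $v=v_1+v_2$, where
\[
v_1=\EE\nm{y_J-\bar y}^2,\qquad v_2=\EE\nm{y-y_J}^2 .
\]

\smallskip\noindent\textsf{The variance between active sets.}
By Lemma \ref{lem:cells}(i), $\EE\ip{\xi}{y-y_J}=v_2$. So \eqref{eq:kv} and Lemma \ref{lem:coupling} give
\begin{equation}\label{eq:between}
k=v_2+\EE\ip{\EE[\xi\mid J]}{y_J-\bar y}\leq v_2+\sqrt{2kLv_1}.
\end{equation}
The right side is at most $v_2+k/2+Lv_1$, and therefore $v\geq k/(2L)$. For the other bound we may assume $v\leq k/L$. Put $\eta=L^{-1/3}$. Then \eqref{eq:between} gives
\begin{equation}\label{eq:v1}
v_1\geq\frac{k}{2L}\Bigl(1-\frac1L\Bigr)^2\geq\frac k{2L}(1-2\eta).
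\end{equation}

\smallskip\noindent\textsf{The variance within active sets.}
Conditionally on $J$, and independently of $\xi$, draw $T\subset J$ as in Lemma \ref{lem:orthant}. Put $\rho_j=\nm{(I-P_T)d_j}$, $t=\EE|T|$ and $v_\eta=(1+8\eta)v_2\leq9k/L$. That lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:T}
\EE\sum_{j\in J}w_j\rho_j\leq\sqrt{kv_\eta},\qquad
\EE\sum_{j\in J}w_j^2\rho_j^2\leq2v_\eta,\qquad
t\leq\min\{k,\,9kL^{-2/3}\}.
\end{equation}
In particular, $t\log(em/t)=tL+t\log(k/t)\leq10kL^{1/3}$.

Let $\tilde\xi$ be given by Lemma \ref{lem:coupling} for this $T$. Since $\EE[(I-P_T)\tilde\xi]=0$,
\begin{equation}\label{eq:split}
k=\EE\ip{\xi-\tilde\xi}{y-\bar y}+\EE\ip{P_T\tilde\xi}{y-\bar y}+\EE\ip{(I-P_T)\tilde\xi}{y}.
\end{equation}
As $\EE\nm{P_T\tilde\xi}^2=t$, the first two terms add up to at most
\[
\sqrt v\,\bigl(\sqrt{20kL^{1/3}}+\sqrt t\bigr)\leq6\eta k .
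\]

For the third term, write $\ip{\tilde\xi}{(I-P_T)d_j}=\rho_j\zeta_j$ for $1\leq j\leq m$, taking $\zeta_j=\tilde\xi_1$ when $\rho_j=0$. Each $\zeta_j$ is standard Gaussian because $\tilde\xi$ is independent of $T$. With $\theta=\sqrt{2L}$,
\[
\sum_{j=1}^m\EE(\zeta_j-\theta)_+^2\leq\tfrac12me^{-\theta^2/2}\leq\tfrac12k .
\]
Using $\zeta_j\leq\theta+(\zeta_j-\theta)_+$ and \eqref{eq:T}, we bound the third term by
\[
\EE\sum_{j\in J}w_j\rho_j\zeta_j\leq(\theta+1)\sqrt{kv_\eta}\leq\sqrt{2Lkv_\eta}+3\eta k .
\]
Thus \eqref{eq:split} gives $(1-9\eta)k\leq\sqrt{2Lkv_\eta}$. It follows that $v_\eta\geq(1-18\eta)k/(2L)$, and so $v_2\geq(1-26\eta)k/(2L)$. Adding \eqref{eq:v1}, we obtain $v\geq(1-14\eta)k/L$.
\end{proof}

\subsection{Dictionaries that attain the bounds}
In this subsection $R$, $\ell$ and $k_*$ are as in Theorem \ref{thm:sharp}. The equation for $k_*$ shows that
\begin{equation}\label{eq:kstar}
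\frac{\sqrt5-1}{2}\leq\frac{k_*}{\min\{R\ell,\sqrt{nR}\}}\leq1,
\end{equation}
and that this ratio tends to $1$ if $R\ell^2/n$ tends to $0$ or to $\infty$. In particular $R=o(k_*)$, $k_*=o(n)$ and $\log(K/k_*)\sim\ell$. We write points of $\R^n$ as $z=(z_0,z')\in\R\times\R^\nu$, where $\nu=n-1$. Asymptotic relations between random quantities are meant in probability.

We first find a polytope on which the projection of the noise is short but well correlated with the noise.

\begin{lemma}\label{lem:polytope}
There are $t>0$ and $a_1,\dots,a_{K-1}\in\R^\nu$, spanning $\R^\nu$ if $K\geq n$, such that $P=\conv\{0,a_1,\dots,a_{K-1}\}$ and $u=\Pi_{tP}\xi'$ satisfy
\[
\EE\nm{u}^2\sim R\qquad\text{and}\qquad\ip{\xi'}{u}\geq(1-o(1))k_* .
\]
\end{lemma}
\begin{proof}
Let the $a_j$ be independent $\mathcal N(0,I_\nu/\nu)$ vectors, independent of $\xi$. Put $\xi^\circ=\sqrt\nu\,\xi'/\nm{\xi'}$ and $\zeta_j=\ip{a_j}{\xi^\circ}$. Let $A_\perp$ be the matrix with columns $a_j-\zeta_j\xi^\circ/\nu$. Given $\xi$, the $\zeta_j$ are independent standard Gaussian variables. In an orthonormal basis of $(\xi^\circ)^\perp$, the matrix $\sqrt\nu A_\perp$ is a standard Gaussian matrix independent of $\zeta$.

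\smallskip\noindent\textsf{A primal point.}
Define $\theta$ by $(K-1)\PP(\zeta_1>\theta)=k_*$, so that $\theta^2\sim2\ell$, and put $t=k_*/\theta$. Let $\chi_j$ be independent centred Gaussian variables with a common variance $1+o(\theta^{-2})$. For fixed $s\in\R$ and a fixed integer $q\geq1$,
\begin{equation}\label{eq:tails}
\sum_{j<K}(\chi_j-\theta-s/\theta)_+^q\sim q!\,e^{-s}k_*/\theta^q .
\end{equation}
Indeed, the Gaussian tail asymptotics give this relation for the mean, and show that the variance is $O(k_*/\theta^{2q})$.

Define $\hat\theta$ by requiring that the numbers $w_j=(\zeta_j-\hat\theta)_+$ sum to $t$. By \eqref{eq:tails} and monotonicity, $\hat\theta=\theta+o(1/\theta)$ and $\nm{w}^2\sim k_*/\ell$. The point $u_1=\sum_jw_ja_j$ lies in $tP$, and
\[
u_1=\kappa\xi^\circ+A_\perp w,\qquad\kappa\nu=\ip{\xi^\circ}{u_1}=\hat\theta t+\nm{w}^2\sim k_* .
\]
So $\kappa\to0$. Since $\nm{A_\perp w}^2\sim\nm{w}^2$, we get $\nm{u_1}^2\sim k_*^2/n+k_*/\ell=R$.

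\smallskip\noindent\textsf{A dual point.}
Fix $s>0$ and put $r=(1+s)\sqrt{k_*/\ell}$. We claim that, with probability tending to $1$, there is $p\perp\xi^\circ$ such that
\begin{equation}\label{eq:dual}
\nm{p}\leq r\qquad\text{and}\qquad\ip{a_j}{\xi^\circ-p}\leq\hat\theta\quad\text{for all }j .
\end{equation}
By the minimax theorem, such a $p$ exists if $r\nm{A_\perp h}\geq\ip{h}{\zeta-\hat\theta\mathbf 1}$ for all unit vectors $h\geq0$.

We use Gordon's comparison inequality in the form of \cite[Theorem 3]{TOH15}. Let $G$ be a standard Gaussian matrix and $g,g'$ independent standard Gaussian vectors of matching sizes. For a continuous function $\psi$ on a compact set of unit vectors $h$, it states that
\[
\PP\Bigl(\min_h\,\nm{Gh}+\psi(h)<0\Bigr)\leq2\PP\Bigl(\min_h\,\nm{g'}+\ip{g}{h}+\psi(h)\leq0\Bigr).
\]
Applied conditionally on $\xi$ and $\zeta$, it shows that \eqref{eq:dual} has no solution with probability at most
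\[
2\PP\Bigl(r\nm{g'}/\sqrt\nu\leq\bigl\lVert(\zeta-rg/\sqrt\nu-\hat\theta\mathbf 1)_+\bigr\rVert\Bigr).
\]
The left side of this inequality is asymptotic to $r$. Since $\theta^2r^2/\nu=O(k_*/n)\to0$, the right side is asymptotic to $\sqrt{k_*/\ell}$ by \eqref{eq:tails}. This proves the claim.

\smallskip\noindent\textsf{The duality gap.}
The point $u^\circ=\Pi_{tP}\xi^\circ$ maximizes $\Theta(a)=2\ip{\xi^\circ}{a}-\nm{a}^2$ over $tP$. By \eqref{eq:dual}, the vector $\lambda=(1-\kappa)(\xi^\circ-p)$ satisfies $\ip{\lambda}{a}\leq(1-\kappa)\hat\theta t$ on $tP$. Hence
\[
\Theta(u^\circ)\leq2(1-\kappa)\hat\theta t+\nm{\xi^\circ-\lambda}^2
\leq2(1-\kappa)(\kappa\nu-\nm{w}^2)+\kappa^2\nu+r^2 .
\]
Also $\Theta(u_1)=2\kappa\nu-\kappa^2\nu-\nm{A_\perp w}^2$. By strong concavity,
\[
\nm{u^\circ-u_1}^2\leq\Theta(u^\circ)-\Theta(u_1)\leq r^2+\nm{A_\perp w}^2-2(1-\kappa)\nm{w}^2 .
\]
As $s$ is arbitrary, $\nm{u^\circ-u_1}^2=o(R)$. Moreover $\nm{u-u^\circ}\leq\nm{\xi'-\xi^\circ}=O(1)$, so $\nm{u}^2\sim R$. Finally, $\nm{\xi'-u}\leq\nm{\xi'-u_1}$ gives
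\[
\ip{\xi'}{u}\geq\ip{\xi'}{u_1}-\tfrac12\nm{u_1}^2\sim k_* .
\]

By Fubini's theorem and Markov's inequality, we can fix the $a_j$, with maximal rank, so that these conclusions about $u$ hold in probability over $\xi$ alone. Since $\nm{u}$ is a $1$-Lipschitz function of $\xi$, its variance is at most $1$. Therefore $\EE\nm{u}^2\sim R$.
\end{proof}

We now turn $P$ into a narrow bundle of unit vectors around the direction of the signal.

\begin{lemma}\label{lem:dictionary}
Fix $s\in\,]0,1[$. There are a matrix $D\in\R^{n\times K}$ with unit columns, of rank $n$ if $K\geq n$, a multiple $\mu$ of one of its columns, and $\mathsf c_0>0$, such that for the $\ell_1$ cost:
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item $\risk^*(\mu)\leq(1+o(1))R$;
\item $\dist(\mu,\mathsf c_0S')^2\geq(2-2s-o(1))k_*$;
\item with probability tending to $1$,
\[
\dist(\mu+\xi,\mathsf c_0S')^2\leq\nm{\xi}^2-\tfrac32sk_*,\qquad
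\dist(\xi,\mathsf c_0S')^2\leq\nm{\xi}^2-\tfrac12k_* .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take $t$, $a_j$, $P$ and $u$ from Lemma \ref{lem:polytope}, and put $\bar a=\max_j\nm{a_j}$. The number $\beta>0$ will be chosen small after $n,K,R$ are fixed. Let $D$ have the columns
\[
d_0=(1,0),\qquad d_j=(\alpha_j,\beta a_j),\quad\text{where }\alpha_j=\sqrt{1-\beta^2\nm{a_j}^2},
\]
and put $\alpha_0=1$ and $\mu=(t/\beta)d_0$. Define
\[
g_\beta(z)=\inf\{\nm{f}_1:Df=\mu+z\}-t/\beta .
\]

If $f$ attains this infimum, then
\[
g_\beta(z)-z_0=\sum_j(|f_j|-\alpha_jf_j)\geq\sum_j(f_j)_- .
\]
Also $z'=\beta\sum_{j\geq1}f_ja_j$ and $\beta\sum_j(f_j)_+\leq t+\beta g_\beta(z)$. Therefore
\begin{equation}\label{eq:glower}
g_\beta(z)\geq z_0,\qquad\dist(z',tP)\leq\beta\bar a\bigl(g_\beta(z)-z_0+g_\beta(z)_+\bigr).
\end{equation}
Conversely, let $t'<t$ and $z'=\sum_jw_ja_j$ with $w\geq0$ and $\sum_jw_j\leq t'$. Take $f_j=w_j/\beta$ for $j\geq1$ and solve $Df=\mu+z$ for $f_0$. If $z_0\geq-(t-t')/\beta$, then $f_0\geq0$. Since $1-\alpha_j\leq\beta^2\bar a^2$, we obtain
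\begin{equation}\label{eq:gupper}
g_\beta(z)\leq z_0+\beta t\bar a^2\qquad\text{if }z'\in t'P\text{ and }z_0\geq-(t-t')/\beta .
\end{equation}

For $\gamma=\frac12$, the error $z_\beta=y_\gamma-\mu$ minimizes $\frac12\nm{\xi-z}^2+g_\beta(z)$. Fix $\xi$ and let $\beta\to0$. By \eqref{eq:gupper}, the upper limit of the minimal values is at most
\[
\min\bigl\{\tfrac12\nm{\xi-z}^2+z_0:\ z\in\R\times tP\bigr\}.
\]
By \eqref{eq:glower}, $z_\beta$ and $g_\beta(z_\beta)$ stay bounded, and every limit point of $z_\beta$ lies in $\R\times tP$ and attains this minimum. Hence $z_\beta\to(\xi_0-1,u)$. Since $z_\beta$ is $1$-Lipschitz in $\xi$, dominated convergence gives $\EE\nm{z_\beta}^2\to2+\EE\nm{u}^2$. This proves (i) for small $\beta$.

Put $B=\sqrt{(2-2s)k_*}$ and $\mathsf c_0=t/\beta-B+1$. Every $y\in\mathsf c_0S'$ has $y_0\leq\mathsf c_0$, so $\nm{y-\mu}\geq B-1$. This is (ii).

Let $z=(-B,(1-1/k_*)u)$. For small $\beta$, independent of $\xi$, \eqref{eq:gupper} gives $\mu+z\in\mathsf c_0S'$. By Lemma \ref{lem:polytope},
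\[
\nm{\xi-z}^2\leq\nm{\xi}^2+2B\xi_0+B^2-(2-o(1))k_*=\nm{\xi}^2-(2s-o(1))k_* .
\]
This is the first inequality in (iii). For the second, write $u=\sum_jw_ja_j$ with $w\geq0$ and $\sum_jw_j\leq t$. Then
\[
(0,u/3)=\sum_{j\geq1}\frac{w_j}{3\beta}(d_j-\alpha_jd_0)
\]
has a representation of cost at most $2t/(3\beta)$, which is at most $\mathsf c_0$ for small $\beta$. Its squared distance to $\xi$ is at most $\nm{\xi}^2-(\frac23-o(1))k_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The upper bound follows from Theorem \ref{thm:oracle} with $m\leq2K$, because $\min\{\ell,\sqrt{n/R}\}\to\infty$.

For the lower bound, take $D$ and $\mu$ from Lemma \ref{lem:dictionary}, with $\eps=\nm{\xi}$ and $\delta=0$. By part (iii) of that lemma, with probability tending to $1$ the LIP is feasible and $C\leq\mathsf c_0$. Then $\hat y\in\mathsf c_0S'$, so by part (ii) the risk is at least $(2-2s-o(1))k_*$. Running the construction with $(1-s)R$ in place of $R$ ensures $\risk^*(\mu)\leq R$ and retains at least a fraction $1-s$ of $k_*$. Now let $s\to0$. Assertions (i)--(iii) of the theorem follow from \eqref{eq:kstar} and the sentence containing it.

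If $R\ell/\sqrt n\to\infty$, then $\sqrt n=o(k_*)$. For $\eps=\sqrt n$ we then have $\Delta=o(k_*)$ and $\nm{\xi}^2=\eps^2+o(k_*)$, so both arguments apply unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
Put $\ell_0=\log(K/\sqrt n)$, so that $2\ell_0=\log(K^2/n)\to\infty$. Apply Theorem \ref{thm:oracle} with $\eps=\sqrt n$, $\delta=0$ and $R=\risk^*(\mu)+\sqrt n$. Then $\Delta\leq2R$ and $\Lambda\leq(1+o(1))\ell_0$, uniformly in $D$ and $\mu$. This gives the upper bound.

For the lower bound take $R=\sqrt n\,\ell_0\log\ell_0$. Then $\ell\sim\ell_0$ and $R\ell^2/n\to0$, so $k_*\sim R\ell_0$. Fix $s\in\,]0,1[$ and take $D,\mu,\mathsf c_0$ from Lemma \ref{lem:dictionary}. Since $D$ has rank $n$, the LIP is always feasible. Let $\eps,\delta\geq0$ be arbitrary. All estimates below are uniform in them.

\smallskip\noindent\textsf{Case 1: $(\eps+\delta\mathsf c_0)^2\geq n-sk_*$.}
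Consider the signal $\mu$. By Lemma \ref{lem:dictionary}(iii), $C\leq\mathsf c_0$ with probability tending to $1$. By parts (i) and (ii),
\[
\frac{\risk_{\eps,\delta}(\mu)}{\risk^*(\mu)+\sqrt n}\geq(2-2s-o(1))\ell_0 .
\]

\smallskip\noindent\textsf{Case 2: $(\eps+\delta\mathsf c_0)^2<n-sk_*$.}
Consider the signal $0$, so that $x=\xi$. If $C\leq\mathsf c_0$, then $\nm{\xi-\hat y}\leq\eps+\delta\mathsf c_0$. Otherwise $\nm{\xi-\hat y}\leq\dist(\xi,\mathsf c_0S')$. Thus, with probability tending to $1$,
\begin{equation}\label{eq:overfit}
\nm{\xi}^2-\nm{\xi-\hat y}^2\geq sk_*/2 .
\end{equation}

The fit $y_\gamma$ is continuous in $\gamma$ and has norm at most $\nm{\xi}$. It tends to $0$ as $\gamma\to0$ and to $\xi$ as $\gamma\to\infty$. Hence $\risk^*(0)=0$, and some $\gamma$ has $k=\EE\ip{\xi}{y_\gamma}=sk_*/16$. For this $\gamma$, the non-negative variable $\nm{\xi}^2-\nm{\xi-y_\gamma}^2$ has mean at most $sk_*/8$. It is therefore less than $sk_*/2$ with probability at least $3/4$. By \eqref{eq:overfit} and Lemma \ref{lem:nested}, $\nm{\hat y}\geq\nm{y_\gamma}$ with probability at least $3/4-o(1)$.

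Theorem \ref{thm:df} gives $\EE\nm{y_\gamma}^2\geq(1-o(1))sR/32$, and $\nm{y_\gamma}$ has variance at most $1$. So for large $n$,
\[
\frac{\risk_{\eps,\delta}(0)}{\risk^*(0)+\sqrt n}\geq\frac{sR}{64\sqrt n}=\frac{s}{64}\,\ell_0\log\ell_0\geq2\ell_0 .
\]
In both cases the supremum over signals is at least $(2-2s-o(1))\ell_0$. Letting $s\to0$ completes the proof.
\end{proof}

\section{Conclusion}
For costs with finitely many atoms, an error constraint at the noise level loses at most a logarithmic factor against the best tuned penalty, apart from the fluctuation of the noise energy. This holds for every measurement map and every signal. For basis pursuit denoising the leading constant is exact, except in the window $R\log^2(K/R)\asymp n$. There our bounds differ by a factor of at most $1.62$, and the exact value remains open.

\end{document}
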